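# Guidance with Approximate Values: The Optimal Statistical Width Is Linear in the Divergence and Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-guided generation uses approximate value functions to sample a tilted law. When the values are accurate to a factor $\rho$, existing general guarantees need a statistical width that is either linear in the guidance depth $n$ or exponential in the divergence $D$ between target and base model. We show that, with bounded one-step likelihood ratios, the optimal width is $\Theta(\rho D)$ throughout $\log(2\rho)\lesssim D\lesssim n$. A ticketed branching sampler attains this width and returns exact samples, with no derivatives, no smoothness and no dependence on dimension. A matching lower bound holds for every algorithm, even if small errors are allowed. For approximate sampling, the Kullback–Leibler divergence can replace the maximal log-likelihood ratio, and guided proposals can replace the base model. For Brownian motion with a $G$-Lipschitz log-reward, at fixed accuracy and in high dimension, derivative-free guidance needs $\Theta(G^4)$ value queries.

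## 1 Introduction

Inference-time scaling steers a pretrained generative process without changing its weights. Given its path law $P$ and a reward $\phi>0$, the goal is to sample from

$$\Pi(dx_{0:n})=Z^{-1}\phi(x_n)P(dx_{0:n}),\qquad Z=\mathbb E_P\phi(X_n).$$

The exact values $H_k^*(x)=\mathbb E_P[\phi(X_n)\mid X_k=x]$ would solve this problem one step at a time. Only approximations $H_k$ are available, and correcting their errors takes extra trajectories. Following Zhu, Wang, Chen and Lu [1], we call $n$ the *guidance depth*. The *statistical width* is the expected number of simulated steps per output, divided by $n$.

Existing guarantees are of two kinds. Backtracking [2, 3, 4] and sequential Monte Carlo (SMC) [5, 6] tolerate constant-factor value errors and strong tilts. Their width is of order $n$, which is nearly optimal when the tilt is unrestricted [7].

Stein Guidance with whole-path Metropolis–Hastings (MH) correction [1] has a width bounded uniformly in $n$. Its theorem assumes bounded Hessians and $c_0\le H_k\le C_0$. Its constants are at least $C_0/c_0$, which is at least $e^D$ for $D=\log\sup d\Pi/dP$. Plain rejection sampling also has width $e^D$. This leaves open the regime in which guidance matters most:

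> *For a strong tilt, an imperfect value function and an arbitrarily fine grid, how much width is needed?*

We answer this question up to absolute constants. **Values accurate to a factor $\rho$ reduce the width from $e^D$ to $\Theta(\rho D)$, and depth does not enter** (Theorems 1 and 4).

The sampler uses the ticket rule of RESTART splitting [8, 9, 10], in which a copy dies when its value falls below the level at which it was born. Our upper bounds rest on one estimate. In depth-first order, the expected number of successes that follow a given success is controlled by its *final* level. It does not depend on how often the approximate values oscillate along the way. The lower bound hides a planted path whose advantage is spread over several time scales.

**Table 1.** Width at fixed accuracy with bounded one-step ratios. Appendix A gives the conditions.

| Method | Width | Needs smooth values? |
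|---|---|---|
| Rejection sampling | $e^D$ | no |
| Backtracking [2, 3, 4], SMC [5, 6] | $\mathrm{poly}(\rho)\,\tilde O(n)$ | no |
| Stein Guidance with MH [1] | uniform in $n$, constants $\ge e^D$ | yes |
| **Ticketed branching, exact output** | $O(\rho(1+D))$ | no |
| **Every algorithm** | $\Omega(\rho D)$ | – |

## 2 The Obstruction: Width Grows with the Divergence

The base chain starts at $x_\star$ and has kernels $P_0,\dots,P_{n-1}$. For a diffusion, $P_k(x,\cdot)$ is the law of the Euler step $x+hb_k(x)+\sqrt h\,\sigma_k(x)\xi$, where $\xi$ is standard Gaussian and $T=nh$. Values are positive and finite, $H_n=\phi$, and $Z<\infty$. Logarithms are natural. The values are **$\rho$-accurate** if

$$H_k^*\le H_k\le\rho H_k^*\qquad(0\le k<n).$$

Values within a factor $\kappa$ on either side become $\kappa^2$-accurate after multiplication by $\kappa$. In particular, local Bellman ratios within $1+c/n$ give $\rho=e^{2c}$.

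Let $\mathcal C(n,\rho,D)$ be the class of $n$-step Euler instances with $\rho$-accurate values such that, almost surely,

$$\phi(X_n)\le e^DZ,\qquad H_k^*(X_k)\le 2H_{k-1}^*(X_{k-1})\quad(1\le k\le n).$$

An *oracle call* at any pair $(k,x)$ returns $b_k(x)$, $\sigma_k(x)$ and $H_k(x)$. Calls may be adaptive, and all other computation is free. Put $\eta=\min\{1,\log\rho\}$.

**Theorem 1 (Width lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\rho>1$, let $D\ge50\log(2\rho)$ be an integer, and let $n\ge2D$. Suppose a sampler has endpoint TV error at most $\eta/100$ on every instance of $\mathcal C(n,\rho,D)$. Then on some instance it makes at least $c\rho Dn$ oracle calls in expectation.*

With exact values, stepwise rejection sampling has width $2$ on this class. For exact sampling, an arbitrarily small value error therefore raises the width from a constant to order $D$.

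Theorem 1 uses irregular drifts. For derivative-free methods, a related obstruction is already present in a very regular setting.

**Theorem 2 (Brownian obstruction).** *Let $\rho>1$, $G\ge2$ and $d\ge2^{14}G^4/\eta^3$. Let the base process be Brownian motion in $\mathbb R^{1+d}$ on $[0,1]$, started at zero. A sampler may query $H_t(x)$ at any $(t,x)$. Suppose its endpoint TV error is at most $\eta/100$ whenever $\log\phi$ is $G$-Lipschitz and the values are $\rho$-accurate. Then on some instance it makes at least $G^4/40000$ queries in expectation.*

In these instances $\log\phi$ is convex and analytic, and $\mathrm{KL}(\Pi\|P)\le G^2/2$. The value $H_t$ is a known multiple of the usual plug-in estimate $\phi(x)$. A single gradient query would reveal the whole instance. Appendix E proves both theorems.

## 3 Ticketed Branching with Terminal Correction

The sampler has two parts: tree generation (Algorithm 1) and correction (Algorithm 2). Both apply to arbitrary Markov kernels, including discrete diffusions and autoregressive models.

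### 3.1 Proposals with running weights

A proposal $Q$ generates a path one step at a time, and can be restarted from any stored prefix. Let $\mathcal F_k$ be its history after $k$ steps. It carries running weights $W_k>0$ with $W_0=1$. We use two proposals.

- The **base proposal** is $Q=P$, with $W_k=H_k(X_k)/H_0(x_\star)$.
- The **Stein proposal** of [1] draws a centered pool $Y_1,\dots,Y_K$, each candidate having law $P_k(X_k,\cdot)$. It selects $X_{k+1}=Y_i$ with probability proportional to $H_{k+1}(Y_i)$. With $S_k=K^{-1}\sum_iH_{k+1}(Y_i)$, its weights are $W_k=\prod_{j<k}S_j/H_j(X_j)$.

Define

$$\lambda=\mathbb E_QW_n,\qquad Q^*=\frac{W_n}{\lambda}\,Q,\qquad M_k=\mathbb E_Q[W_n\mid\mathcal F_k].$$

Averaging over the selected index gives the pool identity of [1],

$$\mathbb E_Q[S_kf(X_{k+1})\mid\mathcal F_k]=P_k(H_{k+1}f)(X_k).\tag{1}$$

By iterating it, or directly for the base proposal, we see that $Q^*$ has path marginal $\Pi$ and that

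$$\lambda=\frac Z{H_0(x_\star)},\qquad \mathbb E_QW_k=\frac{\mathbb E_PH_k(X_k)}{H_0(x_\star)},\qquad\frac{M_k}{W_k}=\frac{H_k^*(X_k)}{H_k(X_k)}.\tag{2}$$

The martingale $M_k$ is used only in the analysis.

### 3.2 Branching with tickets

The *level* of a prefix is $\ell_k=\min\{s\in\mathbb Z_{\ge0}:W_k\le2^s\}$. A particle consists of a prefix and an integer *ticket*.

**Algorithm 1 (One tree).** Start with one particle at time $0$, with ticket $0$. For $k=1,\dots,n$, each living particle does the following, independently of the others.

1. Draw step $k$ from $Q$. Put $i=\ell_{k-1}$ and $j=\ell_k$.
2. If $j$ is smaller than the ticket, die.
3. If $j>i$, then for each $s=i+1,\dots,j$ create $2^{s-1-i}$ copies of the extended prefix, each with ticket $s$.

Each particle alive at time $n$ becomes a *hit* with probability $W_n2^{-\ell_n}$. Let $N$ be the number of hits.

If the weight rises and then falls back, the copies made on the way up die, and the original particle is unaffected. This is why oscillation of the values does little harm.

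### 3.3 Terminal correction

**Algorithm 2 (Correction with budget $m$).** Grow a tree and accept it with probability $\min\{1,N/m\}$. If it is accepted, return the path of a uniformly chosen hit. Otherwise repeat.

The trees are independent, so any batch of them can be grown in $n$ parallel rounds.

## 4 Sampling Error and Statistical Width

Write $r_k=M_k/M_{k-1}$ for the one-step likelihood ratio of $Q^*$ to $Q$. Set

$$\mathcal K=\mathrm{KL}(Q^*\|Q),\qquad\mathcal J=\sum_{k=1}^n\mathbb E_{Q^*}(r_k-2)_+,\qquad\bar\rho=\max_{k<n}\frac{\mathbb E_PH_k(X_k)}Z.$$

For the base proposal, $\mathcal K=\mathrm{KL}(\Pi\|P)$. The jump term $\mathcal J$ vanishes if $r_k\le2$ for all $k$, and it is at most $2C\mathcal K$ if $r_k\le C$ (Lemma 10). We assume $\bar\rho<\infty$. For $\rho$-accurate values, $\bar\rho\le\rho$.

For $C\ge1$ and $D\ge0$, define the event

$$\mathcal G_{C,D}=\bigl\{W_n\le e^D,\ \ M_k\le C\min\{W_{k-1},W_k\}\text{ for }1\le k\le n\bigr\}.$$

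**Theorem 3 (Sampling error with approximate values).** *For an integer $m\ge1$, let $\epsilon_m=\mathbb E(N-m)_+/\lambda$. The output law $\nu_m$ of Algorithm 2 satisfies $\|\nu_m-\Pi\|_{\rm TV}\le\epsilon_m$, and its width is at most $3\bar\rho m/(1-\epsilon_m)$. Moreover:*

*(a) If $H_k\ge H_k^*$ for all $k$, then*
$$\epsilon_m\le\frac{4+3\mathcal K+\mathcal J}{m}.$$

*(b) For arbitrary values, and all $C\ge1$ and $D\ge0$,*
$$\epsilon_m\le Q^*(\mathcal G_{C,D}^c)+\exp\Bigl(-\frac m{2C(1+D)}\Bigr).$$

Part (b) needs no uniform accuracy. Underestimation matters only along typical target paths, and overestimation matters only in the mean.

**Theorem 4 (Exact sampling).** *Suppose $Q^*(\mathcal G_{C,D})=1$ for known $C$ and $D$. Then there is a sampler whose output has law exactly $\Pi$ and whose width is at most $900\,C\bar\rho\,(1+D)$.*

On $\mathcal C(n,\rho,D)$, equation (2) shows that $\mathcal G_{2,D}$ holds almost surely for the base proposal. In the range of Theorem 1, **the optimal cost is therefore $\Theta(\rho Dn)$ for every TV tolerance between $0$ and $\eta/100$.**

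**Gaussian steps.** Gaussian noise can make $r_k$ unbounded. A fine grid removes this difficulty.

**Corollary 5 (Diffusions).** *Use the base proposal with $\rho$-accurate values, and let $0<\epsilon\le1/2$.*

*(a) Suppose $z\mapsto\log H_{k+1}^*(x+hb_k(x)+\sqrt h\,\sigma_k(x)z)$ is $G\sqrt h$-Lipschitz for all $k,x$. If $n\ge3G^2T$, then*
$$\epsilon_m\le\frac1m\min\Bigl\{4+12G^2T,\ \ 4+3\,\mathrm{KL}(\Pi\|P)+4ne^{-n/(5G^2T)}\Bigr\}.$$
*In particular, $O(\rho G^4/\epsilon)$ value queries give TV error $\epsilon$ in the setting of Theorem 2.*

*(b) Let the $P_k$ be the exact transitions of a Markov diffusion adapted to a Brownian filtration. Let $\phi>0$ be any integrable reward, and choose $D\ge0$ with $\Pi(\phi>e^DZ)\le\epsilon/4$. On every sufficiently fine grid, width $O(\rho(1+D)\log(1/\epsilon))$ gives TV error $\epsilon$.*

**Guided proposals.** With the Stein proposal, the sampler pays only for the divergence that guidance leaves uncorrected. Let $K_k^*$ and $K_k^H$ be the kernel $P_k$ tilted by $H^*_{k+1}$ and by $H_{k+1}$. Define the guidance error and the pool variance by

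$$\mathcal E=\sum_{k<n}\mathbb E_\Pi\,\chi^2\bigl(K_k^*(X_k,\cdot)\,\|\,K_k^H(X_k,\cdot)\bigr),\qquad\mathcal V=\sum_{k<n}\mathbb E_\Pi\operatorname{Var}_Q\Bigl(\frac{S_k}{P_kH_{k+1}(X_k)}\Bigm|X_k\Bigr).$$

**Corollary 6 (Stein proposals).** *With $\rho$-accurate values, $\epsilon_m\le(4+16\mathcal E+16\rho^2\mathcal V)/m$.*

Under its relative curvature bound $\mathcal C_2$, [1] proves that each variance in $\mathcal V$ is at most $\mathcal C_2^2h^2/(2(K-1))$. Centering and grid refinement then make $\mathcal V$ small.

Branching is needed for this linear dependence. Suppose a method returns one of $m$ independent proposals, as whole-path MH does. Its output law is at most $m$ times the proposal law. Its TV error is therefore at least $\frac12\Pi(f>2m)$, where $f$ is the path likelihood ratio of target to proposal. So $m$ must be exponential in the typical size of $\log f$.

**Unknown scales.** SMC and MH are unaffected when each $H_k$ is multiplied by a constant, whereas Algorithm 1 is affected. A pilot run, also uniform in depth, removes this difference.

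**Proposition 7.** *Use the base proposal, and suppose $r_k\le C$. Let $c_kH_k^*\le H_k\le\rho c_kH_k^*$, with $\rho$ known and $c_k>0$ unknown. For every integer $N_0\ge1$, a pilot run of width at most $33\rho^2N_0$ returns rescaled values. They are $9\rho^2$-accurate with probability at least $1-112\rho C\mathcal K/N_0$.*

## 5 Conclusion

The width needed to correct an imperfect value function is the product of its error factor and the divergence of the tilt. Ticketed branching attains this width at every depth and can return exact samples. No algorithm improves on it by more than a constant factor on $\mathcal C(n,\rho,D)$. For smooth models, guided proposals reduce the divergence that branching has to correct.

## References

1. Y. Zhu, C. Wang, M. Chen, Y. Lu. Stein guidance without gradients: Discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.
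2. A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.*, 1989.
3. T. Hayes, A. Sinclair. Liftings of tree-structured Markov chains. *RANDOM*, 2010.
4. D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
5. Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
6. N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
7. N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.
8. M. Villén-Altamirano, J. Villén-Altamirano. RESTART: A method for accelerating rare event simulations. *ITC-13*, 1991.
9. T. Dean, P. Dupuis. The design and analysis of a generalized RESTART/DPR algorithm for rare event simulation. *Ann. Oper. Res.*, 2011.
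10. M. Hairer, J. Weare. Improved diffusion Monte Carlo. *Comm. Pure Appl. Math.*, 2014.
11. F. Cérou, B. Delyon, A. Guyader, M. Rousset. On the asymptotic normality of adaptive multilevel splitting. arXiv:1804.08494, 2018.
12. S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
13. S. Asmussen, P. Glynn, H. Thorisson. Stationarity detection in the initial transient problem. *ACM TOMACS*, 1992.
14. A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.
15. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
16. P. Grassberger. Pruned-enriched Rosenbluth method. *Phys. Rev. E*, 1997.
17. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

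**Reading the appendices.** Appendix A covers earlier work and limitations. Appendix B proves the two lemmas on trees, and Appendix C deduces Theorems 3 and 4. Appendix D proves the corollaries, Appendix E the lower bounds, and Appendix F Proposition 7.

## A Related Work and Scope

**Guidance.** The depth–width question, the Stein proposal and its variance bound are from [1]. That paper also shows that SMC with multinomial resampling at every step can need width linear in $n$ for a fixed target. Its error prefactor vanishes as the values become exact and the grid is refined, a property our bounds lack. The exponential cost of independent importance sampling is the subject of [12].

The backtracking and SMC entries of Table 1 refer to uniformly accurate values. The SMC bounds of [6] also allow errors controlled only through $\chi^2$ divergences of time marginals, whereas Theorem 3(b) controls underestimation along whole paths. The acceptance rule of Algorithm 2 parallels the outer rejection loop of [6].

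Golowich, Moitra and Rohatgi [7] prove an $\Omega(n^2/\log^2n)$ lower bound for constant-factor accuracy on binary trees. Their oracle can evaluate any prefix, so their bound and Theorem 1 are incomparable. They also give a subquadratic algorithm, which prunes and duplicates prefixes, for targets in a known small class. Our upper bound is subquadratic whenever $\rho D=o(n)$ and needs no such class.

**Splitting.** The branching rule is not ours. It is RESTART [8], in the form generalized in [9] and adapted to diffusion Monte Carlo in [10]. Dean and Dupuis [9] determine its performance on the large-deviation scale. Hairer and Weare [10] show that tickets reduce variance and repair an instability at small step sizes. A relative variance of order $\log(1/p)$, for an event of probability $p$, is classical for splitting with the ideal importance function [11].

Bernoulli factories were used for exact sampling of regenerative processes in [13, 14]. The pilot is a pruning and enrichment scheme in the style of [16]. Averaging relative entropy over planted alternatives is a standard device from bandit lower bounds [17]. To our knowledge, Lemma 9, the resulting sampling guarantees and the two hard families are new.

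**Scope.** The upper bounds concern the finite-grid target and expected cost. The drifts in Theorem 1 are not scores of a data distribution, so more structured models may admit faster samplers. Theorem 2 is tight in $G$, and we do not claim that it is tight in $\rho$. We have not optimized constants or run experiments.

## B Counting the Hits of a Tree

The *family* of a particle alive at time $k$ consists of the particle, the copies it creates after time $k$, and all their descendants. Along a path, write $\mu_k=\min_{k\le t\le n}\ell_t$.

**Lemma 8 (Mean of a family).** *Let $F\ge0$ be a function of the complete history. For a particle alive at time $k$ with ticket $u$, the expected sum of $F$ over the hits of its family is*
$$\mathbb E_Q\bigl[FW_n2^{-\mu_k}\mathbf 1\{\mu_k\ge u\}\mid\mathcal F_k\bigr].\tag{3}$$
*Suppose a particle with ticket $u$ has just drawn step $k$. Then the total of these means over the particle and its new copies is*
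$$\mathbb E_Q\bigl[FW_n2^{-\mu_{k-1}}\mathbf 1\{\mu_{k-1}\ge u\}\mid\mathcal F_k\bigr].\tag{4}$$

*Proof.* At $k=n$, formula (3) is the definition of a hit. Assume (3) at time $k$, and put $i=\ell_{k-1}\ge u$. Since $\mu_k\le\ell_k$, formula (3) also gives the correct value, zero, for a particle that dies at step $k$. The particle and its copies together multiply $FW_n$ by

$$2^{-\mu_k}\Bigl(\mathbf 1\{\mu_k\ge u\}+\sum_{s=i+1}^{\ell_k}2^{s-1-i}\mathbf 1\{\mu_k\ge s\}\Bigr).$$

If $\mu_k\le i$, the sum vanishes and $\mu_{k-1}=\mu_k$. If $\mu_k>i$, the bracket equals $2^{\mu_k-i}$ and $\mu_{k-1}=i$. Both cases give (4). Averaging over step $k$ gives (3) at time $k-1$. ∎

For the initial particle, $u=\mu_0=0$. Therefore

$$\mathbb E\sum_{\rm hits}F=\lambda\,\mathbb E_{Q^*}F.\tag{5}$$

The same induction with horizon $k$, counting every living particle, shows that the expected population at time $k$ is $\mathbb E_Q2^{\ell_k}\le1+2\mathbb E_QW_k$. By (2), $\mathbb E_QW_k\le\bar\rho\lambda$ for $k<n$. Taking $k=0$ also gives $1\le\bar\rho\lambda$. Hence

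$$\mathbb E[\text{number of steps in one tree}]\le3\bar\rho\lambda n.\tag{6}$$

We now generate the tree in depth-first order. A particle that creates copies pauses, and the families of these copies are generated completely, one after another. The particle then resumes. Tossing the hit coin is its last action. This orders the hits without changing the law of the tree.

**Lemma 9 (Few hits follow a hit).** *Let $a>0$ and $\mathcal A_a=\{M_k\le aW_k\text{ for }1\le k\le n\}$. Condition on everything generated up to a given hit. The expected number of later hits that lie in $\mathcal A_a$ is at most*
$$V_a=a\ell_n+\sum_{k=1}^n\Bigl(\frac{M_k}{W_{k-1}}-a\Bigr)_+,$$
*evaluated along the history of the given hit.*

*Proof.* We first bound (4) for $F=\mathbf 1_{\mathcal A_a}$. Put $i=\ell_{k-1}$, and split the expectation according to the value $s\in\{u,\dots,i\}$ of $\mu_{k-1}$.

The term $s=i$ is at most $2^{-i}M_k\le M_k/W_{k-1}$.

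For $s<i$, let $\tau$ be the first time $t\ge k$ with $\ell_t=s$. On $\mathcal A_a\cap\{\mu_{k-1}=s\}$ we have $\tau\le n$ and $M_\tau\le a2^s$. By optional stopping, this term is at most

$$2^{-s}\,\mathbb E_Q\bigl[M_\tau\mathbf 1\{\tau\le n,\ M_\tau\le a2^s\}\mid\mathcal F_k\bigr]\le a.$$

So (4) is at most

$$a(i-u)+\frac{M_k}{W_{k-1}}\le a(i+1-u)+\Bigl(\frac{M_k}{W_{k-1}}-a\Bigr)_+.\tag{7}$$

Let $p_0,\dots,p_J$ be the line of descent of the given hit. Here $p_0$ is the initial particle, $p_J$ is the hit, and $p_{j-1}$ created $p_j$ at step $k_j$. Then $k_1<\dots<k_J$. Let $u_j$ be the ticket of $p_j$, and put $i_j=\ell_{k_j-1}$. The branching rule gives

$$u_0=0,\qquad u_{j-1}\le i_j<u_j,\qquad u_J\le\ell_n.$$

The part of the tree that remains to be generated has one piece for each $j$. It consists of the family of $p_{j-1}$ from time $k_j$ onward, together with the families of those copies from step $k_j$ that have not yet been started. These particles share their first $k_j$ steps with the given hit, and their futures use fresh randomness.

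Hence (7) bounds the conditional mean of piece $j$, with $(k,i,u)=(k_j,i_j,u_{j-1})$. Sum over $j$, using

$$\sum_j(i_j+1-u_{j-1})\le\sum_j(u_j-u_{j-1})\le\ell_n.\qquad∎$$

## C Sampling Error Bounds

### C.1 Proof of Theorem 3

One trial of Algorithm 2 has the output subprobability $F\mapsto\mathbb E\sum_{\rm hits}F/\max\{N,m\}$. By (5), it is at most $(\lambda/m)Q^*$. Its total mass is $\mathbb E\min\{N,m\}/m=\lambda(1-\epsilon_m)/m$.

Thus $(1-\epsilon_m)\nu_m\le\Pi$, which gives the TV bound. The expected number of trials is $m/(\lambda(1-\epsilon_m))$. Wald's identity and (6) give the width.

**Part (a).** Here $M_k\le W_k$ for every $k$. So $\lambda\le1$, the event $\mathcal A_2$ always holds, and $M_k/W_{k-1}\le r_k$. Count each pair of hits at its earlier member. Lemma 9 and (5) give

$$\mathbb E\binom N2\le\lambda\,\mathbb E_{Q^*}V_2\le\lambda\,(2\,\mathbb E_{Q^*}\ell_n+\mathcal J).$$

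Let $f=dQ^*/dQ=W_n/\lambda\ge W_n$. Since $-x\log x\le1/e$, we have $\mathbb E_{Q^*}(\log f)_+\le\mathcal K+1/e$. Therefore

$$2\,\mathbb E_{Q^*}\ell_n\le2+\frac{2(\mathcal K+1/e)}{\log2}\le4+3\mathcal K.$$

The claim follows because $\binom N2=\sum_{j<N}j\ge m(N-m)_+$.

**Part (b).** Call a hit *good* if it lies in $\mathcal G_{C,D}$, which is contained in $\mathcal A_C$. Let $N'$ be the number of good hits. At a good hit,

$$V_C=C\ell_n\le\Lambda:=C(1+\tfrac32D).\tag{8}$$

Put $t_j=\mathbb E(N'-j)_+$. For $j\ge1$, Lemma 9 at the $j$th good hit gives

$$t_j\le\Lambda\Pr(N'\ge j)=\Lambda(t_{j-1}-t_j).$$

Since $t_0\le\lambda$, it follows that $t_m\le\lambda e^{-m/(\Lambda+1)}$. Also $\Lambda+1\le2C(1+D)$. Finally, $(N-m)_+\le(N-N')+(N'-m)_+$, and (5) gives $\mathbb E(N-N')=\lambda Q^*(\mathcal G_{C,D}^c)$. ∎

### C.2 Proof of Theorem 4

We use the following case of Huber's Theorem 1 [15]. *Given independent coins with unknown bias $p\le1/4$, one can produce a coin with bias exactly $2p$, using at most $38$ tosses in expectation.*

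A *snapshot* is the state of the depth-first procedure just after a hit, including the history of that hit. Successive snapshots form a Markov chain, which is killed when the tree is finished. Let $\alpha$ be the subprobability law of the first snapshot, and let $\mathsf T$ be the transition kernel. By (5), the current hit under $\sum_{t\ge0}\alpha\mathsf T^t$ has marginal $\lambda Q^*$.

Take $m=\lceil6C(1+D)\rceil$, so that $m\ge4\Lambda$, and put $\mathsf A=\mathsf T^m$. Almost every hit is good. By Lemma 9, (8) and Markov's inequality, $p(s):=\mathsf A1(s)\le1/4$ for almost every snapshot $s$.

**Simulating $2\mathsf A$.** A *run* from $s$ continues the procedure with fresh randomness. It succeeds when $m$ further hits have occurred, and fails if the tree is finished first. Let $c(s)$ be its expected cost.

Use independent runs as coins to produce a coin with bias $2p(s)$. On tails, report failure. On heads, make fresh runs until one succeeds, and return its final snapshot. This implements the kernel $2\mathsf A$. By Wald's identity, its expected cost is at most $38c(s)+2c(s)=40c(s)$.

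**One trial.** Draw $J\ge0$ with $\Pr(J=j)=2^{-j-1}$, and draw $U$ uniformly from $\{0,\dots,m-1\}$. Generate a tree up to its first hit, apply $2\mathsf A$ a total of $J$ times, and continue for $U$ more hits. Output the current hit. If any stage fails, start a new trial.

The final snapshot of one trial has subprobability law

$$\sum_{j\ge0}2^{-j-1}\alpha(2\mathsf A)^j\,\frac1m\sum_{u<m}\mathsf T^u=\frac1{2m}\sum_{t\ge0}\alpha\mathsf T^t.$$

So a trial succeeds with probability $\lambda/(2m)$, and its output path then has law $\Pi$.

**Cost.** Let $c_*$ be the expected cost of reaching the first hit or finishing without one. The expected cost of a whole tree is $c_*+\sum_j\alpha\mathsf A^jc$. Since $\Pr(J>j)=\Pr(J=j)=2^{-j-1}$, the expected cost of a trial is at most

$$c_*+\sum_{j\ge0}2^{-j-1}(40+1)\,\alpha(2\mathsf A)^jc\le21\cdot3\bar\rho\lambda n,$$

by (6). Multiplying by $2m/\lambda$ and using $m\le7C(1+D)$ proves the theorem. ∎

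## D Diffusions and Stein Proposals

Put $\mathcal X=\sum_k\mathbb E_{Q^*}\operatorname{Var}_Q(r_k\mid\mathcal F_{k-1})$.

**Lemma 10.** *We have $\mathcal K\le\mathcal X$ and $\mathcal J\le\mathcal X$. If $r_k\le C$ for all $k$, then $\mathcal X\le2C\mathcal K$.*

*Proof.* Each of the three quantities has the form $\sum_k\mathbb E_{Q^*}\mathbb E_Q[\psi(r_k)\mid\mathcal F_{k-1}]$. The function $\psi(r)$ is $r\log r-r+1$ for $\mathcal K$, it is $r(r-2)_+$ for $\mathcal J$, and it is $(r-1)^2$ for $\mathcal X$. The first two are at most the third. The first has second derivative $1/r\ge1/C$ on $(0,C]$, so it is at least $(r-1)^2/(2C)$ there. ∎

In particular, Theorem 3(a) gives $\epsilon_m\le4(1+\mathcal X)/m$.

**Proof of Corollary 5.** (a) Given $\mathcal F_{k-1}$, we have $r_k=e^{g(\xi)}/\mathbb Ee^{g(\xi)}$ for a $G\sqrt h$-Lipschitz function $g$. Gaussian concentration and Jensen's inequality give $\mathbb E\,r_k^t\le e^{t^2G^2h/2}$ for $t\ge0$. Since $G^2h\le1/3$, taking $t=2$ gives $\mathcal X\le n(e^{2G^2h}-1)\le3G^2T$. This proves the first bound.

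For $t\ge2$ we have $r(r-2)_+\le2^{2-t}r^t$. Taking $t=\log2/(G^2h)$ gives $\mathcal J\le4ne^{-1/(5G^2h)}$, which proves the second bound.

For Brownian motion, $\log H_t^*$ inherits the Lipschitz constant of $\log\phi$. Take $n=\lceil3G^2\rceil$ and $m=\lceil(4+12G^2)/\epsilon\rceil$.

(b) The martingale $\mathbb E[\phi(X_T)\mid\mathcal F_t]$ is strictly positive, and it is continuous by martingale representation. So $\max_kr_k\to1$ as the grid is refined, almost surely under $P$ and hence under $\Pi$. By (2), eventually $Q^*(\mathcal G_{2,D}^c)\le\epsilon/2$. Apply Theorem 3(b). ∎

**Proof of Corollary 6.** Condition on $\mathcal F_k$. Put $w=S_k/P_kH_{k+1}(X_k)$, and let $f$ be $dK_k^*/dK_k^H$ evaluated at $X_{k+1}$. By (2), $r_{k+1}=wf$. Accuracy gives $0\le f\le\rho$. Using $1\le2w+(w-1)^2$,

$$(wf-1)^2\le2f^2(w-1)^2+2(f-1)^2\le4\rho^2(w-1)^2+4w(f-1)^2.$$

By (1), $\mathbb E_Qw=1$ and $\mathbb E_Q[w(f-1)^2]=\chi^2(K_k^*\|K_k^H)$. Thus $\mathcal X\le4\mathcal E+4\rho^2\mathcal V$. ∎

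## E Two Obstructions

### E.1 Proof of Theorem 1

The hard instances give a constant share of the target mass to one of about $\rho$ branches. The only visible sign of this branch is a slightly lower rate of certain random events along one planted path.

**Layout.** Let $L$ and $I$ be the least positive integers with $2^L\ge\rho$ and $2^I\ge\log\rho$. Put $\beta=(\rho+3)/4$ and $p=D/n\le1/2$. Define

$$(n_i,\gamma_i)=\bigl(\lceil n2^{-i-2}\rceil,\ \rho/\beta\bigr)\quad(1\le i<I),\qquad(n_I,\gamma_I)=\bigl(\lceil n/4\rceil,\ \rho\bigr).$$

A path begins with $L$ *choice steps*. Stages $i=1,\dots,I$ follow, each consisting of two choice steps and then $n_i$ *mark steps*. This uses at most $L+3I+n/2\le4L+n/2\le n$ steps. The remaining steps are idle.

A choice step gives the path a uniform bit. A mark step may give it a mark. The reward is $\phi=2^{-\#\text{marks}}$.

In the *null instance*, every mark has probability $p$. A *planted instance* is indexed by a string $\pi\in\{0,1\}^{L+2I}$. A prefix is *on track* if its bits form a prefix of $\pi$. In stage $i$, an on-track prefix is marked with probability $p_i$ instead of $p$, where

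$$1-p_i/2=\gamma_i^{1/n_i}(1-p/2).$$

We have $8\log\gamma_i\le pn_i$. For $i=I$, this follows from $pn_I\ge D/4$. For $i<I$, it follows from $\gamma_i<4$ and $2^i<\log\rho$, which gives $pn_i\ge12.5$. Consequently

$$0\le p-p_i\le\frac{4\log\gamma_i}{n_i}\le\frac p2.$$

Write $\mathrm{kl}$ for the relative entropy of Bernoulli laws. Then

$$\mathrm{kl}(p\|p_i)\le\frac{(p-p_i)^2}{p_i(1-p_i)}\le\frac{64\log^2\gamma_i}{n_i^2p}\le\frac{2^{11}4^i\eta^2}{nD}.\tag{9}$$

For $i=I$, the last step uses $\log\rho\le2^I\eta$. For $i<I$, it uses $\log^2\gamma_i<2$ and $\eta=1$.

**Values.** The exact null value is

$$U_k=2^{-\#\text{marks so far}}(1-p/2)^{\#\text{mark steps left}}.$$

In every instance we set $H_k=\rho U_k$ for $k<n$.

In a planted instance, the exact value is $U_k$ off track and $A_kU_k$ on track, where $A_n=1$. Going backward in time, a choice step maps $A$ to $(1+A)/2$. The mark steps of stage $i$ increase $A$ monotonically, by a total factor $\gamma_i$.

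So the last stage raises $A$ from $1$ to $\rho$, and its two choice steps lower it to $\beta$. Each earlier stage raises it from $\beta$ to $\rho$ and lowers it to $\beta$ again. Hence $1\le A_k\le\rho$ for all $k$, and $A_L=\beta$. The values are therefore $\rho$-accurate.

One-step ratios of exact values are at most $2$ at choice steps, and at most $(1-p/2)^{-1}\le2$ at mark steps. Also $\phi\le1$ and $Z\ge(1-p/2)^n\ge e^{-D}$. These are the conditions defining $\mathcal C(n,\rho,D)$.

Under the planted target, the first $L$ bits agree with $\pi$ with probability $\beta/(\beta+2^L-1)$. Since $2\le2^L<2\rho$,

$$\frac\beta{\beta+2^L-1}-2^{-L}=\frac{(\beta-1)(1-2^{-L})}{\beta+2^L-1}\ge\frac{1-1/\rho}{18}>\frac\eta{30}.\tag{10}$$

Now increase each $p_i$ slightly to a rational number below $p$. This preserves (9), the bounds $1\le A_k\le\rho$, and a gap larger than $\eta/30$ in (10).

**Encoding as an Euler chain.** Let $B$ be a large even multiple of the denominators of $p$ and the $p_i$. Consider the $B$-ary tree of depth $n$. At a choice step, the bit of a child is the parity of its index. At a mark step, a uniformly random subset of the children is marked, in exactly the prescribed proportion and independently at each node. Each node $v$ also receives an independent uniform key $y_v\in(0,1)$.

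Take states $(y,z)\in\mathbb R^2$, with $\sigma=(0,1)^\top$ and $h=1/n$. Divide $\mathbb R$ into $B$ intervals of equal $N(0,h)$ probability. At time $0$, the state $x_\star$ represents the root. At time $k\ge1$, the state $(y_v,z)$ with $v$ at depth $k-1$ represents the child of $v$ indexed by the interval containing $z$.

If $x$ represents $w$, set $x+hb_k(x)=(y_w,0)$ and use the value of $w$. At every other state, set $x+hb_k(x)=(-1,0)$ and use the value $1$, which is exact there. For almost every draw of marks and keys, the resulting chain has precisely the bit and mark probabilities above. It therefore belongs to $\mathcal C(n,\rho,D)$.

A sampler guesses an unrevealed key with probability zero. So each call reveals at most one new node, a child of a node it already knows. It learns an independent key and at most one new mark.

**Testing.** Suppose the sampler makes at most $q$ expected calls on every instance. Stop it if it exceeds $100q/\eta$ calls. This changes its output with probability at most $\eta/100$.

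Let $E_\pi$ be the event that the output represents a leaf whose parent's key has been revealed and whose first $L$ bits agree with $\pi$. This event is determined by the transcript. Under the null instance, its probability averaged over $\pi$ is at most $2^{-L}$. Under the instance planted at $\pi$, its probability is at least $2^{-L}+\eta/30-2\eta/100$, by (10).

The number of calls is now bounded independently of $B$. As $B\to\infty$, replacing the marks drawn without replacement by independent marks changes each transcript law by $o(1)$ in TV. Let $\mathbb P_0$ and $\mathbb P_\pi$ be the resulting laws. For large $B$, the expected number of calls under $\mathbb P_0$ is at most $2q$, and the average of $\|\mathbb P_0-\mathbb P_\pi\|_{\rm TV}$ is at least $\eta/100$.

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)$ is the $\mathbb P_0$-expected sum of $\mathrm{kl}(p\|p_i)$ over the revealed on-track nodes at mark steps. A given such node of stage $i$ is on track for a fraction $2^{-L}4^{-i}$ of the strings $\pi$. This cancels the factor $4^i$ in (9). Pinsker's and Jensen's inequalities now give

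$$2\Bigl(\frac\eta{100}\Bigr)^2\le\operatorname*{avg}_\pi\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)\le2q\cdot\frac{2^{11}\eta^2}{2^LnD}.$$

Thus $q\ge2^{-11}10^{-4}\rho Dn$. ∎

### E.2 Proof of Theorem 2

Put $s=G^2-2\ge G^2/2$. For a hidden sign $\theta\in\{\pm1\}$, draw $v\sim N\bigl(0,\frac{s+\theta\eta/2}dI_d\bigr)$. Set $g_+=(1,v)$ and $g_-=(-1,\sqrt s\,e_1)$, and define

$$\phi(x)=e^{g_+\cdot x}+e^{g_-\cdot x},\qquad H_t(x)=e^{(1-t)(1+s+\eta)/2}\phi(x).$$

Call $v$ *valid* if $\bigl||v|^2-s-\theta\eta/2\bigr|\le\eta/4$. Since $\operatorname{Var}|v|^2\le2G^4/d$, Chebyshev's inequality shows that validity fails with probability at most $\zeta:=\eta/400$.

Let $v$ be valid. Then $|g_\pm|\le G$, so $\log\phi$ is $G$-Lipschitz. The exact value is $\sum_\pm e^{g_\pm\cdot x+(1-t)|g_\pm|^2/2}$. Comparing terms gives $H_t^*\le H_t\le e^\eta H_t^*$, so the values are $\rho$-accurate.

The target endpoint law is $w_+N(g_+,I)+w_-N(g_-,I)$, where

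$$\theta(w_+-w_-)=\tanh\frac{\theta(|v|^2-s)}4\ge\tanh\frac\eta{16}\ge\frac\eta{17}.$$

A standard Gaussian lies in $[0,1]$ with probability greater than $0.34$. So the first coordinate of the target has sign $\theta$ with probability at least $1/2+\eta/50$. Convexity of relative entropy gives $\mathrm{KL}(\Pi\|P)\le G^2/2$, and $\nabla\phi(0)=g_++g_-$ reveals $v$, as claimed in Section 2.

Suppose the sampler makes at most $q$ expected queries for every valid $v$. Stop it if it exceeds $q/\zeta$ queries. Averaged over all $v$, it then makes at most $2q$ expected queries. The sign of the first output coordinate equals $\theta$ with probability at least $1/2+\eta/100-2\zeta=1/2+\eta/200$. So the two transcript laws are at TV distance at least $\eta/100$.

Each answer is a known function of one linear measurement of $v$. By Gram–Schmidt orthogonalization, a query reveals at most one new independent $N(0,(s+\theta\eta/2)/d)$ coordinate. The ratio $x$ of the two variances satisfies $0\le x-1\le2\eta/s$. Each query therefore contributes relative entropy at most $\frac12(x-1-\log x)\le\eta^2/s^2$.

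Pinsker's inequality gives $2(\eta/100)^2\le2q\eta^2/s^2$. Hence $q\ge s^2/10^4\ge G^4/40000$. ∎

## F Learning Unknown Scales

**The pilot.** Start $N_0$ particles at $x_\star$, each with weight $w_i=1/N_0$, and put $z_0=H_0(x_\star)$. At step $k$, move every particle with $P_{k-1}$. Compute $z_k=\sum_iw_iH_k(x_i)$ and the shares $p_i=w_iH_k(x_i)/z_k$. If $k<n$, apply two rules.

- If $p_i>1/N_0$, *split* the particle into $\lceil N_0p_i\rceil$ parts of equal weight.
- If $p_i<1/(32\rho^2N_0)$, *thin* it. That is, keep it independently with probability $N_0p_i$ and divide its weight by $N_0p_i$.

Return $H_k'=3\rho z_nH_k/z_k$ for $k<n$. Extinction counts as failure.

**Proof of Proposition 7.** After these rules, at most $32\rho^2N_0$ particles are unthinned, and at most $N_0$ thinned particles survive in expectation. This gives the width.

Put $q_i=w_iH_k^*(x_i)/Z$ and $Y=\sum_iq_i$. Both rules preserve each particle's weight in conditional mean. So $Y$, observed after every move and every application of the rules, is a martingale started at $1$. For the same reason, $\mathbb E\sum_iq_iF(\text{path}_i)=\mathbb E_\Pi F$ for every function $F\ge0$ of the current prefix.

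Stop $Y$ when it leaves $[1/2,3/2]$. Before then, $c_kZ/2\le z_k\le3\rho c_kZ/2$, and hence

$$\frac1{2\rho}\le\frac{q_i}{p_i}\le2\rho.\tag{11}$$

If $Y$ never leaves the interval, then also $z_n=ZY\in[Z/2,3Z/2]$, and so $H_k^*\le H_k'\le9\rho^2H_k^*$. It remains to bound the variance of the stopped martingale.

After the rules, every share is at most $1/N_0$, so $q_i\le2\rho/N_0$. A move has conditional variance $\sum_iq_i^2\operatorname{Var}(r_k\mid x_i)$. All moves together therefore contribute at most $2\rho\mathcal X/N_0$.

Splitting leaves $Y$ unchanged. A thinning has conditional variance at most $q_i^2/(N_0p_i)\le2\rho q_i/N_0$. Here $q_i$ is the conditional mean of the total final $q$-mass of the particle's descendants. So the expected sum of $q_i$ over all thinnings before stopping equals $\mathbb E\sum_{\rm final}q_iT_i$, where $T_i$ counts such thinnings in the ancestry of particle $i$.

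At the start, and just after a split or a thinning, (11) gives $q_i\ge1/(4\rho N_0)$. Just before a thinning, it gives $q_i<1/(16\rho N_0)$. So $T_i$ is at most the number of disjoint time intervals over which $H^*$ falls by a factor greater than $4$ along the path.

Put $\tau_0=0$. Let $\tau_{j+1}$ be the first later time at which $M$ differs from $M_{\tau_j}$ by a factor of at least $2$, or $n$ if there is none. Every interval of the preceding paragraph contains such an exit. The ratios $R_j=M_{\tau_{j+1}}/M_{\tau_j}$ satisfy $\mathbb E_\Pi R_j^{-1}=1$, so

$$\mathcal K=\sum_j\mathbb E_\Pi\bigl[\log R_j+R_j^{-1}-1\bigr].$$

The bracket is nonnegative, and at an exit it is at least $\log2-\frac12>\frac16$. The expected number of exits under $\Pi$ is therefore at most $6\mathcal K$. So $\mathbb E\sum_{\rm final}q_iT_i\le6\mathcal K$.

By Lemma 10, the total variance is at most $2\rho(\mathcal X+6\mathcal K)/N_0\le28\rho C\mathcal K/N_0$. Chebyshev's inequality bounds the probability of leaving $[1/2,3/2]$ by $112\rho C\mathcal K/N_0$. ∎
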